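# Between Display and Labeled Proofs: A Graph-Minor Hierarchy for the Tense Logic of Confluence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Display sequents for tense logic correspond to labeled sequents whose graph is a tree. We study the effect of admitting larger classes of graphs, for the minimal tense logic $\mathsf{Kt}$ extended with the confluence axiom. For every 2-connected graph $H$ of maximum degree at most three, we construct theorems $A_n$ with cut-free labeled proofs of size polynomial in $n$. Every proof of $A_n$ whose sequents exclude $H$ as a minor is larger than a tower of $n$ twos, even if it uses cut and reuses lines. Hence labeled proofs for this logic cannot be translated at elementary cost into any proper minor-closed class of sequents. When the confluence rule may discard the relational atoms it acts on, as its display counterpart does, we also obtain infinite hierarchies between the display and labeled calculi: each increase of the permitted treewidth or genus gives a non-elementary speed-up.

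## 1 Introduction

Proof formalisms for modal and tense logics differ chiefly in the data that a sequent may hold. A sequent of a display calculus [1, 11] arranges its formulae in a tree, while a sequent of a labeled calculus [15] arranges them in an arbitrary graph. In the ordering of formalisms by data structure given in [14], these two occupy the top two levels. Since many classes of graphs lie between trees and arbitrary graphs, it is natural to ask how much of the additional structure proofs can put to use.

Ciabattoni, Lyon, Ramanayake, and Tiu [4] compared the two formalisms for extensions of $\mathsf{Kt}$ with *general path axioms* $\Pi A\to\Sigma A$, where $\Pi,\Sigma\in\{\Diamond,\blacklozenge\}^*$. They represented display sequents as labeled polytrees and translated display proofs into labeled proofs. For *path axioms*, where $\Sigma$ is a single diamond, they obtained the converse by first confining every sequent of a labeled proof to a polytree. They left the general case open and illustrated the obstacle with the *confluence axiom*
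$$\blacklozenge\Diamond A\to\Diamond\blacklozenge A,$$
whose labeled rule introduces cycles. Lyon [13] later showed that, for all primitive tense logics, cut-free display proofs are polynomially equivalent to a class of *strict* labeled proofs, again built on polytrees. That result does not bound the cost of making an arbitrary labeled proof strict.

One might try to extend the method of [4] by replacing polytrees with a class that accommodates some cycles, such as series-parallel graphs, planar graphs, or graphs of bounded treewidth. We show that, for confluence alone, every proper minor-closed class incurs a non-elementary cost. We also separate such classes from one another.

Let $\mathsf L(\mathcal C)$ be the labeled calculus for confluence with all sequents restricted to a class $\mathcal C$ of graphs. It has cut, weakening, contraction, and substitution, and its confluence rule may discard the atoms it acts on. If $\mathcal C$ contains the trees, the restriction does not affect which formulae are provable. Our main result (Theorem 5.7) assigns to each 2-connected graph $H$ of maximum degree at most three a sequence of formulae $A_n$ with two properties.

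- If $\mathcal C$ contains $H$ and is closed under minors, subdividing edges, and attaching leaves, then $A_n$ has a cut-free proof in $\mathsf L(\mathcal C)$ of polynomial size.
- If $\mathcal C$ is closed under minors and does not contain $H$, then every proof of $A_n$ in $\mathsf L(\mathcal C)$ is larger than a tower of $n$ twos.

The short proof builds a subdivision of $H$ and moves it through the frame by confluence until it reaches a small unsolvable constraint problem. For the lower bound we construct a confluent model in which this movement compresses a tower's worth of copies of an unsolvable problem. Each copy can be solved on any graph that has no $H$ minor. A small proof leaves some copy unexamined, and we use that copy to supply the witnesses demanded by its box rules.

Two ingredients come from graph theory. The unsolvable problem is a restricted duality in the sense of Nešetřil and Ossona de Mendez [16, 17]. The compression adapts the antichain coloring of arc graphs [7], whose iteration is familiar from distributed color reduction [5, 12]. Colorings were used to obtain non-axiomatizability results in modal logic in [8, 10]. In proof complexity, Hrubeš [9] proved exponential lower bounds for modal Hilbert systems, and Berkholz [2] showed that resolution proofs of least width can be much longer than wider ones. We are not aware of earlier work that separates calculi lying between the display and labeled formalisms.

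Section 2 introduces the calculi, and Section 3 presents the constraint problems and their compression. Section 4 constructs the formulae and their short proofs. Section 5 proves the lower bound and derives the hierarchies. Section 6 discusses consequences and open questions.

The following table summarizes the results. Here $\preceq$ means "is elementarily simulated by" and $\prec$ is its strict version.

| Graphs permitted | Result | Reference |
|---|---|---|
| Forests ($\mathcal{TW}_1$) | display calculus with cut $\preceq\mathsf L(\mathcal{TW}_1)$ | Prop. 2.4, after [4] |
| Treewidth at most $k$ | $\mathsf L(\mathcal{TW}_1)\prec\mathsf L(\mathcal{TW}_2)\prec\mathsf L(\mathcal{TW}_3)\prec\cdots$ | Cor. 5.9(i) |
| Genus at most $g$ | $\mathsf L(\text{planar})\prec\mathsf L(\text{toroidal})\prec\cdots$ | Cor. 5.9(ii) |
| A proper minor-closed class $\mathcal C$ | cut-free labeled calculus $\not\preceq\mathsf L(\mathcal C)$ | Cor. 5.9(iii) |

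## 2 Labeled and Display Calculi for Confluence

As in [4], formulae are in negation normal form:
$$A::=p\mid\overline p\mid A\wedge A\mid A\vee A\mid\Box A\mid\Diamond A\mid\blacksquare A\mid\blacklozenge A .$$
The negation $\overline A$ is defined by De Morgan duality. We write $\langle?\rangle$ for either diamond and $[?]$ for its dual box, and put $R_\Diamond xy:=Rxy$ and $R_\blacklozenge xy:=Ryx$. In a Kripke model, $\langle?\rangle$ and $[?]$ are interpreted along $R_{\langle?\rangle}$.

A frame is *confluent* if any two points with a common predecessor have a common successor. By Sahlqvist's theorem, $\mathsf{Kt}$ with the confluence axiom is the logic of these frames [3].

We put $[N]:=\{1,\dots,N\}$, $\mathrm{tow}(0):=1$, and $\mathrm{tow}(n+1):=2^{\mathrm{tow}(n)}$. Undirected graphs are finite, simple, and nonempty.

### 2.1 Labeled Calculi

A *labeled sequent* $\Lambda=\mathcal R,\Gamma$ consists of a set $\mathcal R$ of relational atoms $Rxy$ and a multiset $\Gamma$ of labeled formulae $x:A$.

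**Definition 2.1 (The Calculi $\mathsf{G3Kt}$ [4] and $\mathsf L$).** The calculus $\mathsf{G3Kt}$ has the initial sequents $\mathcal R,x:p,x:\overline p,\Gamma$ and the following rules, where $y$ does not occur in the conclusion of $([?])$:
$$\frac{\mathcal R,x:A,x:B,\Gamma}{\mathcal R,x:A\vee B,\Gamma}(\vee)\qquad\frac{\mathcal R,x:A,\Gamma\quad\ \mathcal R,x:B,\Gamma}{\mathcal R,x:A\wedge B,\Gamma}(\wedge)$$
$$\frac{\mathcal R,R_{\langle?\rangle}xy,y:A,\Gamma}{\mathcal R,x:[?]A,\Gamma}([?])\qquad\frac{\mathcal R,R_{\langle?\rangle}xy,y:A,x:\langle?\rangle A,\Gamma}{\mathcal R,R_{\langle?\rangle}xy,x:\langle?\rangle A,\Gamma}(\langle?\rangle)$$
We consider two rules for confluence. In both, $t$ does not occur in the conclusion:
$$\frac{\mathcal R,Ryx,Ryz,Rxt,Rzt,\Gamma}{\mathcal R,Ryx,Ryz,\Gamma}(\mathsf{Conf})\qquad\frac{\mathcal R,Rxt,Rzt,\Gamma}{\mathcal R,Ryx,Ryz,\Gamma}(\mathsf{Conf}^-)$$
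The calculus $\mathsf L$ extends $\mathsf{G3Kt}+(\mathsf{Conf}^-)$ with the rules below, where $\theta$ is any map on labels:
$$\frac{\Lambda}{\Lambda,\Lambda'}(\mathsf w)\qquad\frac{\Lambda,\Gamma,\Gamma}{\Lambda,\Gamma}(\mathsf c)\qquad\frac{\Lambda}{\Lambda\theta}[\mathbf s]\qquad\frac{\Lambda,x:A\quad\ \Lambda,x:\overline A}{\Lambda}(\mathsf{cut})$$

The labeled calculus of [4] for confluence is $\mathsf{G3Kt}+(\mathsf{Conf})$. It is contained in $\mathsf L$, because the set $\mathcal R$ in $(\mathsf{Conf}^-)$ may itself contain $Ryx$, $Ryz$, or both.

A *derivation* is a sequence of sequents, each of which is initial or follows from earlier ones. It is *tree-like* if each line is used at most once. Its *size* is its number of symbol occurrences, with a label or variable counting as one symbol. A derivation of a formula $A$ is a derivation of $x:A$.

### 2.2 Restricting the Graphs of Sequents

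**Definition 2.2 (The Calculus $\mathsf L(\mathcal C)$).** The *graph* of a sequent has the labels of the sequent as vertices. Distinct labels $x,y$ are adjacent if $Rxy$ or $Ryx$ occurs. A derivation in $\mathsf L(\mathcal C)$ is a derivation in $\mathsf L$ in which the graph of every sequent belongs to $\mathcal C$.

A *shape class* is a nonempty class of graphs closed under taking minors, subdividing an edge, and attaching a leaf. Every shape class contains the forests and is closed under adding isolated vertices. Examples are the class $\mathcal{TW}_k$ of graphs of treewidth at most $k$, for $k\ge1$, and the class $\mathcal E_S$ of graphs embeddable in a closed connected surface $S$.

**Definition 2.3 (Elementary Simulation).** For calculi $\mathsf S$ and $\mathsf S'$, we write $\mathsf S\preceq\mathsf S'$ if there is a function $f$, bounded by a fixed number of iterated exponentials, such that every formula with an $\mathsf S$-derivation of size $m$ has an $\mathsf S'$-derivation of size at most $f(m)$.

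### 2.3 The Display Calculus

The display calculus $\mathsf{SKT}$ [6] uses nested sequents $X::=\varepsilon\mid A\mid X,X\mid\circ\{X\}\mid\bullet\{X\}$. The translation $\mathfrak L_x$ of [4] gives the top-level formulae the label $x$. It sends $\circ\{Y\}$ to $Rxy,\mathfrak L_y(Y)$ and $\bullet\{Y\}$ to $Ryx,\mathfrak L_y(Y)$, with $y$ fresh. The graph of $\mathfrak L_x(X)$ is a tree.

Under this translation, the initial sequents and logical rules of $\mathsf{SKT}$ become instances of those of $\mathsf{G3Kt}$. The other rules, including confluence and cut, are:
$$\frac{X,\circ\{Y\}}{\bullet\{X\},Y}\qquad\frac{X,\bullet\{Y\}}{\circ\{X\},Y}\qquad\frac{X}{X,Y}\qquad\frac{X,Y,Y}{X,Y}\qquad\frac{X,\circ\{\bullet\{Y\}\}}{X,\bullet\{\circ\{Y\}\}}\qquad\frac{X,A\quad\overline A,Y}{X,Y}$$
This calculus derives exactly the theorems of $\mathsf{Kt}$ with confluence [6]. The next proposition is a variant of the translation in [4, Section 4].

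**Proposition 2.4.** *Every display derivation of a formula, possibly with cut, translates into a derivation in $\mathsf L(\mathcal{TW}_1)$ with a polynomial increase in size.*

*Proof.* Translate each line by $\mathfrak L_x$, renaming labels by $[\mathbf s]$ when necessary. The two display rules become renamings, and weakening becomes $(\mathsf w)$. Contraction becomes an instance of $[\mathbf s]$ that identifies the two copies of $Y$, followed by $(\mathsf c)$. The confluence rule becomes $(\mathsf{Conf}^-)$. A cut becomes two weakenings and a cut. All the graphs involved are trees. ∎

Since $\mathsf L$ is sound for confluent frames, the calculi $\mathsf L(\mathcal C)$ for shape classes $\mathcal C$ all derive the same formulae.

## 3 Constraint Networks and Schedules

A *pattern* is a 2-connected graph of maximum degree at most three. Fix a pattern $H$. We use $u,v,w$ for its vertices. All constants and polynomials below may depend on $H$.

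### 3.1 An Unsolvable Network

**Definition 3.1 (Network, Lift).** A *network* $X$ assigns a nonempty finite *domain* $X_v$ to each vertex of $H$, and a relation $X_{uv}\subseteq X_u\times X_v$ to each edge, with $X_{vu}$ the converse of $X_{uv}$. A *solution* is a choice of values $a_v\in X_v$ such that $(a_u,a_v)\in X_{uv}$ for every edge $uv$.

A *sorted graph* is a graph $G$ with a homomorphism $\kappa:G\to H$. A *lift* of $G$ to $X$ is a map $g$ such that $g(y)\in X_{\kappa(y)}$ for every vertex $y$ and $(g(y),g(z))\in X_{\kappa(y)\kappa(z)}$ for every edge $yz$.

A graph has *tree-depth* at most $d$ if there is a rooted forest on its vertices, with at most $d$ vertices on each branch, such that every edge joins a vertex to one of its ancestors. We use the following result.

**Theorem 3.2 ([16]).** *For every graph $H$ and every $d$ there is $k$ such that every graph without an $H$ minor has a vertex coloring with $k$ colors in which any $d$ color classes induce a subgraph of tree-depth at most $d$.*

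The first two steps of the next proof are the restricted duality construction of [17], adapted to sorted graphs.

**Lemma 3.3.** *There is a network $T$ without a solution such that, for every sorted graph $G$ without an $H$ minor, every vertex $y$ of $G$, and every $a\in T_{\kappa(y)}$, some lift of $G$ to $T$ maps $y$ to $a$.*

*Proof.* Let $d:=|V(H)|$, and take $k\geq d$ as in Theorem 3.2.

*Step 1.* Consider a sorted graph of tree-depth at most $d$, with a witnessing forest. Mark each vertex with its image under $\kappa$ and with the depths of the ancestors adjacent to it. Work upward from the leaves. Whenever two sibling subtrees, or two trees of the forest, are isomorphic as marked trees, map one onto the other and delete it. This gives a $\kappa$-preserving homomorphism onto a subgraph whose size is bounded in terms of $H$.

Let $U$ be the disjoint union of all sorted graphs within this size bound that have no $H$ minor, one for each isomorphism type. Every sorted graph of tree-depth at most $d$ without an $H$ minor then has a $\kappa$-preserving homomorphism to $U$. Since $H$ is connected, $U$ has no subgraph isomorphic to $H$.

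*Step 2.* Let $T'_v$ consist of the pairs $(c,\varphi)$, where $c\in[k]$ and $\varphi$ assigns a vertex of $U$ lying over $v$ to each $d$-element set $K\subseteq[k]$ containing $c$. Relate $(c,\varphi)$ and $(c',\varphi')$ in $T'_{uv}$ if $\varphi(K)$ and $\varphi'(K)$ are adjacent whenever $c,c'\in K$.

A solution of $T'$ would use at most $d$ colors. Evaluating it at a set $K$ containing them all would give a copy of $H$ in $U$, so there is no solution.

Suppose that $G$ has no $H$ minor. Color it by Theorem 3.2, and for each $K$ choose a $\kappa$-preserving homomorphism $g_K$ from the subgraph induced by the colors in $K$ to $U$. Sending $y$ to its color together with the map $K\mapsto g_K(y)$ is a lift of $G$ to $T'$.

*Step 3.* For $G$ without an $H$ minor, let $\mathrm{Val}(G,y)$ be the nonempty set of values taken at $y$ by lifts to $T'$. Since $H$ is 2-connected, gluing two such graphs at a single vertex creates no $H$ minor. Hence the sets $\mathrm{Val}(G,y)$ with $\kappa(y)=v$ are closed under intersection, and there is a least one, $T_v=\mathrm{Val}(G_v,y_v)$. Let $T$ be the restriction of $T'$ to these domains.

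Given $G$, $y$, and $a$ as in the statement, form $G^+$ by gluing a copy of $(G_{\kappa(z)},y_{\kappa(z)})$ to each vertex $z$ of $G$. By minimality, $a\in\mathrm{Val}(G^+,y)$. A lift witnessing this takes values in $T$ on all of $G$. ∎

Fix such a network $T$. Applying the lemma to a single edge shows that every $a\in T_u$ has a partner in each relation $T_{uv}$.

**Example 3.4.** If $H$ is a triangle, the graphs without an $H$ minor are the forests. We may take every domain of $T$ to be $\{0,1\}$ and every relation to be inequality.

### 3.2 Transforming Networks by Moves

**Definition 3.5 (Move, Schedule).** A *move of $v$* changes a network $X$ into a network $Y$ that differs from it only in the domain of $v$ and the relations on the edges at $v$. The move comes with a *link* $\lambda\subseteq X_v\times Y_v$. For a neighbor $u$ of $v$, consider two conditions:

- $(\forall_u)$ If $(a,b)\in X_{vu}$ and $(a,a')\in\lambda$, then $(a',b)\in Y_{vu}$.
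- $(\exists_u)$ If $(a,b)\in X_{vu}$, then $(a,a')\in\lambda$ and $(a',b)\in Y_{vu}$ for some $a'$.

Each move is designated as one of two kinds. A *free* move satisfies $(\forall_u)$ for every neighbor $u$. A move in which $v$ *consults* a neighbor $w$ satisfies $(\exists_w)$, and $(\forall_u)$ for every other neighbor $u$. An *idle* move is a free move with $Y=X$ and the identity as link.

A *schedule* is a finite sequence of moves, starting from a network whose relations are all full, in which every consultation of a vertex $w$ is immediately followed by an idle move of $w$.

Each vertex has an initial *version* and acquires a new version with each of its moves. Each version has a domain. The *relations of the schedule* are the identity on the domain of each version, the links between consecutive versions, and the network relations between versions of adjacent vertices that occur in the same network.

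Put $N_0:=64$ and $N_{j+1}:=2^{N_j/2}$. By induction, $N_j\geq4\,\mathrm{tow}(j+3)$. Fix $n\ge1$ and let $N:=N_n$. Fix a spanning tree of $H$ with root $s$, and order the vertices linearly so that each child is smaller than its parent. An edge $f$ outside the tree is a *chord*, and $Z_f$ is the cycle that it forms with the tree.

We define a schedule in three stages, leaving the obligatory idle moves implicit.

**Stage 1: imposing $N$ copies of $T$.** Throughout this stage, the domain of $v$ is the set of functions $\xi:[N]\to T_v\cup\{\bot\}$. Initially all relations are full. Taking the vertices in increasing order, let each $v$ consult each of its smaller neighbors $w$. The link relates $\xi$ to every function obtained by replacing some of its entries with $\bot$. The relation on $vw$ becomes
$$\{(\xi,\eta):\text{for all }i,\ \xi(i)=\bot\text{ or }(\xi(i),\eta(i))\in T_{vw}\},\tag{1}$$
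and the other relations do not change.

The constant function $\bot$ witnesses $(\exists_w)$. Every other relation at $v$ is either full or of the form (1) with $v$ as its larger end, so the $\forall$-conditions hold.

**Stage 2: selecting a copy.** Taking the vertices in decreasing order, let $s$ make a free move and let every other vertex consult its parent. The new domain of $v$ is $[N]\times T_v$, and $\xi$ is linked to $(i,a)$ iff $\xi(i)=a$. We call $i$ the *index* of $(i,a)$. The new value $(i,a)$ is related

- to $\eta$ at a smaller neighbor $u$ iff $(a,\eta(i))\in T_{vu}$;
- to $(j,b)$ at the parent $w$ iff $i=j$ and $(a,b)\in T_{vw}$;
- to $(j,b)$ at any other larger neighbor $u$ iff $i\neq j$ or $(a,b)\in T_{vu}$.

For a smaller neighbor, the $\forall$-condition follows from (1). For a larger neighbor $u$, the old relation between $\xi$ and $(j,b)$ is $(\xi(j),b)\in T_{vu}$. If $u$ is the parent, then $(j,\xi(j))$ witnesses $(\exists_u)$. Otherwise, the old relation gives $(\forall_u)$ directly.

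**Stage 3: compressing the indices.** Give $v$ a *register* $r_f$ for each chord $f$ with $v\in Z_f$. Identify $(i,a)$ with the tuple whose $T$-component is $a$ and whose registers all hold $i$. Since $H$ is 2-connected, every edge lies on some $Z_f$. The current network therefore has the following description.

- On a tree edge $e$, two values are related iff their $T$-components are related in $T$ and a condition $P_{f,e}$ holds for every $f$ with $e\in Z_f$.
- On a chord $f$, two values are related iff their $T$-components are related in $T$ or a condition $P_{f,f}$ holds.

Here $P_{f,e}$ says that the registers $r_f$ at the two ends are equal, and $P_{f,f}$ says that they differ. We call these the *standard* conditions.

Treat the chords one after another. For each chord $f$ perform $n$ rounds, numbered $j=n-1,\dots,0$. Round $j$ reduces the range of $r_f$ from $[N_{j+1}]$ to $[N_j]$ as follows.

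Split $[N_j]$ into pairs, and let $D_i$, for $i\in[N_{j+1}]$, enumerate the sets that contain exactly one element of each pair. These sets are nonempty and pairwise incomparable. Write $Z_f=v_1\cdots v_\ell$ with $f=v_\ell v_1$. First $v_1$ consults $v_\ell$. Then $v_2$ consults $v_1$, and so on, until $v_\ell$ consults $v_{\ell-1}$.

Each link replaces the content $i$ of $r_f$ by any $k\in D_i$ and preserves the other components. The new domain consists of the values so obtained. Suppose that exactly one end of an edge of $Z_f$ has made its consultation in this round, and that it holds $k$ while the other end holds $i$. The condition on $r_f$ for that edge is then
$$k\in D_i\ \text{ on a tree edge},\qquad k\notin D_i\ \text{ on }f.$$
Once both ends have made their consultations, the condition is standard again.

These are legitimate moves:

- When $v_1$, holding $i$, consults $v_\ell$, holding $i'$, choose $k\in D_i\setminus D_{i'}$ if $i\neq i'$. If $i=i'$, the $T$-components are related and any $k\in D_i$ will do.
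- In each later consultation, the consulted vertex already holds some $k\in D_i$, and we choose that $k$.
- On the next tree edge of the cycle, $i=i'$ and $k\in D_i$ imply $k\in D_{i'}$. This is the required $\forall$-condition.
- When $v_\ell$ moves, $k'\notin D_i$ and $k\in D_i$ imply $k'\neq k$. This gives the $\forall$-condition on $f$.
- The relations on edges outside $Z_f$ do not mention $r_f$.

This completes the schedule. We record the properties needed later.

**Lemma 3.6.** *Call the initial versions and those created in Stage 1* large, *and all other versions* small.

*(a) The final network has no solution. Its versions are small, and its domain sizes are bounded independently of $n$.*

*(b) Every relation of the schedule between large versions of $u$ and $v$ has the form $\{(\xi,\eta):(\xi(i),\eta(i))\in\rho\text{ for all }i\}$. Every element of $T_u\cup\{\bot\}$ and of $T_v\cup\{\bot\}$ has a partner under $\rho$. Moreover, $\rho$ contains the identity on $T_v$ if $u=v$, and contains $T_{uv}$ otherwise.*

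*(c) Suppose that a relation of the schedule joins a small version to a large version of $u$. Then every value of the small version has an index $i$, and there is a nonempty $Q\subseteq T_u$ such that this value is related to $\xi$ iff $\xi(i)\in Q$.*

*Proof.* At the end, all registers lie in $[64]$ and all conditions are standard. In a solution, $r_f$ would be constant along the tree edges of $Z_f$, so $P_{f,f}$ would fail for every chord $f$. The $T$-components would then solve $T$, which is impossible. This proves (a).

The relations in (b) are identities, full relations, links of Stage 1, and relations of the form (1). Those in (c) are the links of Stage 2 and its relations to smaller neighbors. The claims follow by inspection, using the fact that every value of $T$ has a partner along every incident edge. ∎

## 4 From Schedules to Short Derivations

We now carry out the schedule by applications of confluence. We first describe the labels and relational atoms that the derivation will create, and then give the formula that it proves.

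### 4.1 Interpreting a Schedule as a Diagram

We build a directed graph $F$, the *diagram*, from a root node $o$ by two operations.

- To *sprout* at $x$, add a new node $y$ and an arc $x\to y$.
- To add a *square* $(y;x,z;t)$, take live arcs $y\to x$ and $y\to z$ with $x\neq z$, and add a new node $t$ with arcs $x\to t$ and $z\to t$. We call $x$ and $z$ the *sides* of the square. Either or both of $y\to x$ and $y\to z$ may be *retired* in this operation.

An arc is *live* from its creation until it is retired. Retired arcs remain in $F$. The *live graph* at a given moment is the undirected graph formed by the nodes created so far and the live arcs.

Between moves, each vertex $v$ is represented by a node $x_v$, its *anchor*. Each edge $uv$ is represented by a *valley*. This consists of two live directed paths, the *arms* of $u$ and of $v$, leading from $x_u$ and $x_v$ to a common node, the *bottom*. Together, the valleys form a subdivision of $H$.

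**Initialization.** Sprout all the anchors at $o$. List the edges of $H$ as $e_1,\dots,e_r$ so that every final segment of the list forms a connected graph. For each $e_j=uv$ in turn, add a square $(o;x_u,x_v;t)$, which creates the valley of $uv$. Retire $o\to x_u$ if $e_j$ is the last edge at $u$, and likewise for $v$.

**A move of $v$.** Choose a directed path $\gamma=g_{00}\to g_{10}\to\cdots\to g_{c0}$ starting at $x_v$. For a free move, $\gamma$ is a newly sprouted arc. If $v$ consults $w$, it is the arm of $v$ in the valley of $vw$.

Next, treat in turn each neighbor $u$ that is not being consulted. Let $g_{00}\to g_{01}\to\cdots\to g_{0d}$ be the arm of $v$ in the valley of $vu$. We fill in the following grid:
$$\begin{array}{ccccccccc}
x_v=g_{00}&\to&\cdots&\to&g_{0d}&\leftarrow&\cdots&\leftarrow&x_u\\
\downarrow&&&&\downarrow\\
\vdots&&&&\vdots\\
\downarrow&&&&\downarrow\\
g_{c0}&\to&\cdots&\to&g_{cd}
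\end{array}$$
For $(k,l)\in[c]\times[d]$ in lexicographic order, add the square
$$(g_{k-1,l-1};\ g_{k,l-1},\ g_{k-1,l};\ g_{kl}).$$
Retire $g_{k-1,l-1}\to g_{k-1,l}$, and if $l>1$ also retire $g_{k-1,l-1}\to g_{k,l-1}$. The new arm of $v$ is the last row. The new arm of $u$ is its old arm followed by the last column.

Finally, make $g_{c0}$ the anchor of $v$. If $v$ consulted $w$, then the arm of $v$ in $vw$ now has length zero. The ensuing idle move of $w$ uses only arms of $w$, and gives that arm length one. Thus $c,d\geq1$ in every grid.

**Lemma 4.1.**

*(a) Every live graph arising in the construction belongs to every shape class that contains $H$.*

*(b) The sides of a square $(y;x,z;t)$ have $y$ as their only common predecessor in $F$, and $t$ as their only common successor.*

*(c) The number $|F|$ of nodes is bounded by a polynomial in $n$.*

*Proof.* (a) Before the first square, the live graph is a star. Suppose that $e_1,\dots,e_j$ have been treated, with $j<r$, and let $H'$ be the connected graph formed by the remaining edges. The live graph consists of a path of length two for each treated edge, and an edge $ox_v$ for each vertex $v$ of $H'$.

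To obtain this graph from $H$, subdivide every edge three times. If $v$ lies on at most one edge of $H'$, take $v$ itself as $x_v$. Otherwise $v$ lies on at most one treated edge. Take as $x_v$ its neighbor on that subdivided edge, or a new leaf at $v$ if there is no such edge. The subdivision of $H'$ without its vertices of degree one is connected, and we contract it to $o$. Finally, contract the paths for the treated edges to length two.

After the initialization, we claim that the live graph is always a subdivision of $H$ with trees attached and isolated nodes added. During a move of $v$, each edge at $v$ is represented by a path attached to $\gamma$. A square with $l>1$ replaces one inner node of such a path. A square with $l=1$ lengthens the path and shifts its point of attachment one step along $\gamma$. At most three such paths are attached to $\gamma$, so we may regard a middle point of attachment as $v$. The parts of $\gamma$ beyond the outermost points of attachment belong to attached trees. This proves the claim.

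(b) A node with two predecessors is created by a square whose sides are those predecessors. It therefore suffices to show that no two squares have the same sides. Consider the first square that repeats a pair of sides $\{x,z\}$. Until then no two nodes have had the same two predecessors. Hence $x$ and $z$ have just one common predecessor $y$, and both squares use it.

If $y=o$, the two squares belong to distinct edges of $H$, so their sides differ. Otherwise the earlier square retired $y\to x$ or $y\to z$, so the later square cannot be added. Both cases are contradictory.

(c) Let $L$ be the total length of the valleys. A free move increases $L$ by at most three. A consultation with $|\gamma|=c$ shortens one valley by $c$ and lengthens at most two others by $c$, so it increases $L$ by at most $c\le L$. Stages 1 and 2 have a bounded number of moves, so $L$ is bounded at their end.

While a chord $f$ is being treated, consultations do not change the total length of the valleys along $Z_f$, and each idle move increases it by two. There are $O(n)$ such moves. If $L=L_0$ when the treatment begins, then $c\leq L_0+O(n)$ throughout, and $L=O(n(L_0+n))$ when it ends. The number of chords is fixed, so $L$ is polynomially bounded. The schedule has $O(n)$ moves, each of which adds $O(L^2)$ nodes. ∎

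### 4.2 Interpreting the Diagram as a Derivation

Let $X$ be the final network, and from now on let $x_v$ denote the final anchor of $v$. We use a variable $p_x$ for each node $x$ and a variable $q_{v,a}$ for each $a\in X_v$.

For an edge $uv$, list the nodes of its final valley as $x_u=y_0,\dots,y_d=x_v$. Let $\langle?\rangle_k$ be $\Diamond$ if $y_{k-1}\to y_k$, and $\blacklozenge$ otherwise. Put
$$W_{uv}(C):=\langle?\rangle_1\big(p_{y_1}\wedge\langle?\rangle_2(p_{y_2}\wedge\cdots\langle?\rangle_d(p_{y_d}\wedge C)\cdots)\big).$$

**Definition 4.2 (The Formula $A_n$).** Let $B$ be the disjunction of the following formulae:

- (B1) $p_x\wedge\Box\overline{p_y}$, for each sprouted arc $x\to y$;
- (B2) $\blacklozenge p_x\wedge\blacklozenge p_z\wedge\overline{p_t}$, for each square $(y;x,z;t)$;
- (B3) $p_{x_v}\wedge\bigwedge_{a\in X_v}\overline{q_{v,a}}$, for each vertex $v$;
- (B4) $q_{u,a}\wedge W_{uv}(q_{v,b})$, for each edge $uv$ and each $(a,b)\in(X_u\times X_v)\setminus X_{uv}$.

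Put $B^0:=B$ and $B^{k+1}:=B\vee\Diamond B^k$. Then $A_n:=\overline{p_o}\vee B^{|F|}$.

**Theorem 4.3.** *The formula $A_n$ has a tree-like derivation in $\mathsf{G3Kt}+(\mathsf{Conf}^-)$, of size polynomial in $n$, whose graphs lie in every shape class containing $H$. It also has a tree-like derivation of polynomial size in $\mathsf{G3Kt}+(\mathsf{Conf})$.*

*Proof.* We work bottom-up from $o:A_n$, following the construction of $F$ and using its nodes as labels. We maintain a single open sequent whose relational atoms are the live arcs. For each node $x$ created so far, this sequent contains

- the formula $x:\overline{p_x}$;
- the disjuncts of $B$ not yet used at $x$, labeled with $x$;
- a formula $x:\Diamond B^k$, where $k$ is at least the number of nodes still to be created.

**Base case.** Applications of $(\vee)$ to $o:A_n$ establish the invariant.

**Inductive step.** To sprout $x\to y$, apply $(\wedge)$ to the corresponding disjunct (B1) at $x$. One premise is initial. In the other, $(\Box)$ introduces $Rxy$ and $y:\overline{p_y}$. Applying $(\Diamond)$ to $x:\Diamond B^k$, and then $(\vee)$ repeatedly, supplies the remaining formulae at $y$.

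To add a square $(y;x,z;t)$, apply $(\mathsf{Conf}^-)$, discarding exactly the arcs being retired. Use $(\Diamond)$ and $(\vee)$ as before, and then decompose the corresponding disjunct (B2) at $t$. The premises containing $t:\blacklozenge p_x$ and $t:\blacklozenge p_z$ each close after one application of $(\blacklozenge)$. The remaining premise contains $t:\overline{p_t}$.

When $F$ is complete, decompose (B3) at each anchor. By Lemma 3.6(a), this leaves a bounded number of open branches. Each of them contains $x_v:\overline{q_{v,a_v}}$ for every $v$, for some choice of values $a_v\in X_v$. This choice is not a solution, so $(a_u,a_v)\notin X_{uv}$ for some edge $uv$. Decompose the corresponding disjunct (B4) at $x_u$, applying the diamond rules along the valley of $uv$. Every resulting branch ends in an initial sequent.

By Lemma 4.1(c), the number of inferences and the sizes of the sequents are polynomial. The graph of each sequent is a live graph, so Lemma 4.1(a) applies. Keeping the retired atoms in the sequents gives the derivation with $(\mathsf{Conf})$. ∎

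## 5 From Excluded Minors to Long Derivations

The lower bound uses two models on the same set of points. The first is confluent and will interpret the relational atoms of a sequent. The second has additional arcs, falsifies $A_n$, and will interpret the labeled formulae.

### 5.1 A Confluent Model

We assign to each node other than $o$ a version, called its *owner*. The initial anchors are owned by the initial versions. A node sprouted in a free move is owned by the version which that move creates.

When a new bottom is created for an edge $uv$, look at the first subsequent move made by $u$ or $v$. By symmetry, suppose that $v$ makes it.

- If $v$ consults $u$ in that move, the bottom is owned by the version of $v$ created by that move.
- Otherwise, it is owned by the version of $u$ that is current when that move is made.

If there is no subsequent move of $u$ or $v$, the bottom is owned by the final version of either one.

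The other new nodes of a grid, for a move of $v$ and a neighbor $u$, have the following owners:
$$g_{kl}\text{ is owned by }\begin{cases}\text{the old version of }v&\text{if }k<c,\ l<d,\\ \text{the new version of }v&\text{if }k=c,\ l<d,\\ \text{the current version of }u&\text{if }k<c,\ l=d.\end{cases}\tag{2}$$

The following invariant holds between moves. The anchor of each vertex, and all nodes of its arms except possibly the bottoms, are owned by its current version. Each bottom has the owner prescribed by the next move of an end of its edge.

Indeed, if the invariant holds before a move, then (2) also holds for the old nodes of the grid, those with $k=0$ or $l=0$. It follows that the invariant holds for the new valleys. The remaining case is a consulted edge $vw$. Its bottom is the new anchor of $v$ and is owned by the new version of $v$. This is the owner prescribed by the ensuing idle move of $w$.

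Consequently, the owners of the ends of an arc not incident to $o$ are equal, or are consecutive versions of one vertex, or are versions of adjacent vertices occurring in the same network. The arc thus *carries* a relation of the schedule: the identity, the link, or the network relation, respectively.

**Definition 5.1 (The Model $M$).** Every point of $M$ has a *sort*, which is a node of $F$ or the symbol $*$. The points and arcs are as follows.

- There is one point $o$ of sort $o$.
- For each node $x\neq o$ and each value $a$ in the domain of its owner, there is a point $(x,a)$ of sort $x$.
- If $o\to x$ in $F$, then $o$ is a predecessor of every point of sort $x$.
- For every other arc $x\to y$ of $F$, the point $(x,a)$ is a predecessor of $(y,b)$ iff $a$ and $b$ are related by the relation that the arc carries.
- For each set of one or two sorts that is not the pair of sides of a square, there is an *extra point* of sort $*$. Its predecessors are exactly the points of those sorts.

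There are no other arcs. The variable $p_x$ is true exactly at the points of sort $x$, and $q_{v,a}$ is true exactly at $(x_v,a)$. All other variables are false everywhere.

We call a node, and the points of that sort, *large* or *small* according to its owner. The root and the extra points are neither.

**Lemma 5.2.** *The model $M$ is confluent.*

*Proof.* Take two points with a common predecessor. If their sorts are not the sides of a square, an extra point is a common successor. Otherwise, write them as $(x,a)$ and $(z,b)$ for a square $(y;x,z;t)$. Extra points have only extra successors, so by Lemma 4.1(b) the common predecessor has sort $y$.

Suppose first that $t=g_{kl}$ is a grid node other than $g_{cd}$, with $x=g_{k,l-1}$ and $z=g_{k-1,l}$. If $k<c$, then by (2) the nodes $y$ and $x$ have the same owner, and so do $z$ and $t$. The common predecessor is then $(y,a)$, and $x\to t$ carries the same relation as $y\to z$. Hence $(t,b)$ is a common successor. The case $l<d$ is symmetric.

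Otherwise $t$ is created as the bottom of an edge $vu$. Then $a$ and $b$ are related in the network relation on $vu$ that is current after its creation. In the initialization this holds because the relation is full, and in a move of $v$ it follows from (2) and $(\forall_u)$.

If $t$ has the same owner as $x$ or as $z$, then $(t,a)$ or $(t,b)$, respectively, is a common successor. If not, the next move of $u$ or $v$ is a consultation along this edge, and it creates the owner of $t$. The relation on $vu$ does not change before that move, so the $\exists$-condition of the move supplies a common successor. ∎

### 5.2 Relaxing the Model

Let $I\subseteq[N]$. We obtain $M_I$ from $M$ by adding arcs. Consider an arc of $F$ between a large node $x$ and a small node $y$. Join each point of sort $y$ whose index is outside $I$ to every point of sort $x$, in the direction of that arc. Do this for all such arcs.

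For a large node $x$ and a formula $\langle?\rangle C$, let $J_I(x,\langle?\rangle C)$ be the set of indices of the points $\beta$ such that

- the sort $y$ of $\beta$ is small and $R_{\langle?\rangle}xy$ holds in $F$; and
- $M_I,\beta\models C$.

**Lemma 5.3.**

*(a) If $I\neq[N]$, then $A_n$ is false at $o$ in $M_I$.*

*(b) If $\xi$ and $\xi'$ agree on $I$, then the large points $(x,\xi)$ and $(x,\xi')$ satisfy the same formulae in $M_I$.*

*(c) We have $M_I,\alpha\models\langle?\rangle C$ iff one of the following holds:*

1. *there is $\beta$ such that $R_{\langle?\rangle}\alpha\beta$ holds in $M$ and $M_I,\beta\models C$;*
2. *$\alpha$ has a large sort $x$, and $J_I(x,\langle?\rangle C)\not\subseteq I$.*

*Proof.* (a) It suffices to show that every disjunct of $B$ is false at every point.

For (B1), each point of sort $x$ must have a successor of sort $y$. This is clear for arcs sprouted at $o$ or in idle moves. The only other free move is that of $s$ in Stage 2. There, any point of sort $y$ with index outside $I$ is such a successor.

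For (B2), consider a point with predecessors of both sorts $x$ and $z$. It is not an extra point, so it has sort $t$ by Lemma 4.1(b).

The disjuncts (B3) are false by the definition of the valuation.

For (B4), all nodes of a final valley are small, so no arcs were added along it. One arc of the valley carries $X_{uv}$, and the others carry identities. A walk along it from $(x_u,a)$ to $(x_v,b)$ therefore requires $(a,b)\in X_{uv}$.

(b) Call two points equivalent if they are equal, or if they are large, have the same sort, and agree on $I$. We check that this is a bisimulation of $M_I$ for both $R$ and its converse. Equivalent points satisfy the same variables. By Lemma 3.6(c) and the definition of $M_I$, they have the same neighbors, in each direction, among the points that are not large.

Suppose that $(x,\xi)$ has a large neighbor $(y,\eta)$, and that $\xi'$ agrees with $\xi$ on $I$. Let $\rho$ be as in Lemma 3.6(b). Define $\eta'$ to agree with $\eta$ on $I$, and let $\eta'(i)$ be a $\rho$-partner of $\xi'(i)$ for $i\notin I$. Then $(y,\eta')$ is a matching neighbor of $(x,\xi')$.

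(c) This is immediate from the definitions, except when $\alpha$ is small and its witness $(y,\eta)$ is reached by an added arc. In that case the index $i$ of $\alpha$ is outside $I$. By Lemma 3.6(c), we can change $\eta(i)$ so that the arc is present in $M$. By (b), the resulting point still satisfies $C$, so alternative 1 holds. ∎

Alternative 2 offers witnesses that need not be neighbors in $M$. We now choose $I$ so that, whenever this happens for a relevant formula, there are witnesses with many different indices.

**Lemma 5.4.** *Let $\Phi$ be a finite set of formulae, closed under subformulae and negation, with at most $m$ members of the form $\langle?\rangle C$. Suppose that $|F|\leq m$. Then there is $I\subseteq[N]$ with $|I|<m2^{m^2}$ such that, for every large node $x$ and every $\langle?\rangle C\in\Phi$, the set $J_I(x,\langle?\rangle C)\setminus I$ is empty or has more than $m$ elements.*

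*Proof.* List the pairs $(x,\langle?\rangle C)$ as $\delta_1,\dots,\delta_k$, in order of nondecreasing modal depth. Here $k\leq m^2$. Put $I_0:=\emptyset$, and for $j=1,\dots,k$ put $J_j:=J_{I_{j-1}}(\delta_j)$ and
$$I_j:=\begin{cases}I_{j-1}\cup J_j&\text{if }|J_j\setminus I_{j-1}|\leq2^{k-j}m,\\ I_{j-1}&\text{otherwise.}\end{cases}$$
Let $I:=I_k$. The steps after the $j$th add at most $(2^{k-j}-1)m$ elements altogether. Hence $|I|<2^km$, and for each $j$,
$$J_j\subseteq I_j\quad\text{or}\quad|J_j\setminus I|>m.\tag{3}$$

It remains to show that $J_I(\delta_j)=J_j$. Let $k_e$ be the number of listed pairs of modal depth at most $e$. We prove by induction on $e$ that each formula in $\Phi$ of depth at most $e$ has the same truth set in all the models $M_{I_l}$ with $l\geq k_e$.

**Base case.** All these models have the same valuation.

**Inductive step.** Since $\Phi$ is closed under negation and subformulae, it suffices to consider $\langle?\rangle C\in\Phi$ of depth exactly $e$. By the inductive hypothesis, the truth set of $C$ is constant for $l\geq k_{e-1}$. In this range, alternative 1 of Lemma 5.3(c) does not depend on $l$.

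If $\delta_j=(x,\langle?\rangle C)$, then $k_{e-1}<j\leq k_e$, and so
$$J_{I_l}(\delta_j)=J_j\quad\text{for all }l\geq j-1.\tag{4}$$
By (3), the truth of $J_j\subseteq I_l$ is the same for all $l\geq j$. Hence alternative 2 does not depend on $l\geq k_e$ either. This completes the induction.

Taking $l=k$ in (4) proves the lemma. ∎

### 5.3 The Lower Bound

**Theorem 5.5.** *Let $\mathcal D$ be a derivation of $A_n$ in $\mathsf L$. Suppose that no conclusion of a $(\Box)$ or $(\blacksquare)$ inference in $\mathcal D$ has a graph with an $H$ minor. Then the size of $\mathcal D$ exceeds $\mathrm{tow}(n)$.*

*Proof.* Suppose that $\mathcal D$ has size $m\leq\mathrm{tow}(n)$. Let $\Phi$ consist of the subformulae occurring in $\mathcal D$ and their negations. At most $m$ members of $\Phi$ begin with a diamond. Also $|F|\leq m$, since $A_n$ contains a variable for each node. Take $I$ from Lemma 5.4. Then
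$$|I|<m2^{m^2}\leq2^{2m^2}\leq\mathrm{tow}(n+3)<N.$$

Say that an assignment $h$ of points to labels *refutes* a sequent if it makes all its relational atoms true in $M$ and all its labeled formulae false in $M_I$. By Lemma 5.3(a), the end sequent is refutable. No initial sequent is refutable. We obtain a contradiction by showing that every inference in $\mathcal D$ with a refutable conclusion has a refutable premise.

Let $h$ refute the conclusion. For $(\vee)$, $(\wedge)$, $(\mathsf w)$, $(\mathsf c)$, and $(\mathsf{cut})$, it also refutes a premise. The same holds for the diamond rules, because every arc of $M$ is an arc of $M_I$. For $[\mathbf s]$, use $h\circ\theta$. For $(\mathsf{Conf}^-)$, Lemma 5.2 supplies a value for the new label.

It remains to consider an inference
$$\frac{\mathcal R,R_{\langle?\rangle}xy,y:A,\Gamma}{\mathcal R,x:[?]A,\Gamma}.$$
We have $M_I,h(x)\models\langle?\rangle\overline A$, and this formula belongs to $\Phi$. If alternative 1 of Lemma 5.3(c) holds, assign its witness to $y$.

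Otherwise $h(x)$ has a large sort $x'$, and $J_I(x',\langle?\rangle\overline A)\setminus I$ is nonempty. By Lemma 5.4, this set has more than $m$ elements. The conclusion has at most $m$ labels, so we can choose an element $i$ of the set that is not the index of $h(z)$ for any label $z$ of the conclusion.

Let $\beta$ be a point witnessing that $i$ belongs to the set, so that $M_I,\beta\models\overline A$. Let the owner of $x'$ be a version of $v$. By Lemma 3.6(c), there is $a\in T_v$ such that
$$\xi(i)=a\quad\text{implies}\quad R_{\langle?\rangle}\,(x',\xi)\,\beta\ \text{ in }M.\tag{5}$$

We now reset coordinate $i$ at all the labels that have large images. Let $G$ be the subgraph that these labels induce in the graph of the conclusion. For $z$ in $G$, let $\kappa(z)$ be the vertex of $H$ whose version owns the sort of $h(z)$. Adjacent labels have equal or adjacent images under $\kappa$. Contracting all edges whose ends have equal images therefore gives a sorted graph $G'$.

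By hypothesis, $G'$ has no $H$ minor. Lemma 3.3 gives a lift $g$ of $G'$ to $T$ that takes the value $a$ on the class of $x$. Obtain $h'$ from $h$ by replacing, for each $z$ in $G$, coordinate $i$ of $h(z)$ with the value of $g$ on the class of $z$.

The assignment $h'$ still refutes the conclusion:

- The labeled formulae remain false by Lemma 5.3(b), since $i\notin I$.
- Atoms between two large points remain true by Lemma 3.6(b). Their new entries are equal if the labels have the same image under $\kappa$, and are related in $T$ otherwise.
- Atoms between a large point and a small point remain true by Lemma 3.6(c), since the index of the small point is not $i$.
- Atoms involving the root or an extra point are unaffected, because no sort has changed. In the remaining atoms, neither point has changed.

By (5), extending $h'$ with $y\mapsto\beta$ refutes the premise. ∎

**Remark 5.6.** The proof applies unchanged if we add further rules of two kinds. The first are structural rules from $\mathcal R,\mathcal Q,\Gamma$ to $\mathcal R,\Gamma$, where on confluent frames $\mathcal R$ implies $\mathcal Q$ with its fresh labels existentially quantified. The second are propagation rules from $\mathcal R,x:\Sigma A,y:A,\Gamma$ to $\mathcal R,x:\Sigma A,\Gamma$, where on confluent frames $\mathcal R$ implies that a $\Sigma$-path leads from $x$ to $y$. Both kinds preserve refutability upward, because $M$ is confluent and its arcs are arcs of $M_I$.

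Combining Theorems 4.3 and 5.5 gives the main result.

**Theorem 5.7.** *For every 2-connected graph $H$ of maximum degree at most three, there are theorems $A_n$ ($n\geq1$) of $\mathsf{Kt}$ with confluence such that:*

1. *for every shape class $\mathcal C$ containing $H$, the formula $A_n$ has a cut-free tree-like derivation in $\mathsf L(\mathcal C)$ of size polynomial in $n$;*
2. *for every minor-closed class $\mathcal C$ not containing $H$, every derivation of $A_n$ in $\mathsf L(\mathcal C)$ has size greater than $\mathrm{tow}(n)$.*

### 5.4 The Hierarchies

To apply the theorem, we need patterns that distinguish the classes of interest.

**Lemma 5.8.** *Every graph in $\mathcal E_S$ is a minor of a pattern in $\mathcal E_S$. In particular, every graph is a minor of a pattern. Moreover, for every $k\geq2$ there is a pattern of treewidth exactly $k$.*

*Proof.* Extend a graph embedded in $S$ to a cellularly embedded one, and take two barycentric subdivisions. The result is a triangulation that has the given graph as a minor. Replace each vertex of degree $d$ by a cycle of length $d$, following the cyclic order of its edges. This gives a connected, bridgeless cubic graph embedded in $S$, which is therefore a pattern. Contracting the new cycles recovers the triangulation. The second claim follows because every graph embeds in some surface.

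In particular, there are patterns of arbitrarily large treewidth. Build one by an open ear decomposition. Every intermediate graph is a pattern, and the first is a cycle, which has treewidth two. Adding an ear increases treewidth by at most one, since deleting one end of the ear leaves a subgraph of the previous graph with a path attached. Hence every $k\ge2$ is attained. ∎

**Corollary 5.9.**

*(i) For every $k\geq1$, we have $\mathsf L(\mathcal{TW}_k)\prec\mathsf L(\mathcal{TW}_{k+1})$.*

*(ii) For a closed connected surface $S$ and a minor-closed class $\mathcal C$, we have $\mathsf L(\mathcal E_S)\preceq\mathsf L(\mathcal C)$ iff $\mathcal E_S\subseteq\mathcal C$. In particular, the hierarchy given by genus is strict.*

*(iii) For a minor-closed class $\mathcal C$, we have $\mathsf{G3Kt}+(\mathsf{Conf})\preceq\mathsf L(\mathcal C)$ iff $\mathcal C$ contains all graphs.*

*(iv) Every finite partial order embeds into the calculi $\mathsf L(\mathcal C)$ for shape classes $\mathcal C$, ordered by $\preceq$.*

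*Every failure of simulation above is witnessed by cut-free tree-like derivations.*

*Proof.* An inclusion of classes gives a simulation. For the separations, note that $\mathrm{tow}(n)$ eventually exceeds every elementary function of a polynomial in $n$.

For (i), apply Theorem 5.7 to a pattern of treewidth $k+1$. For (ii), suppose that some graph in $\mathcal E_S$ lies outside $\mathcal C$. By Lemma 5.8, so does some pattern in $\mathcal E_S$, and Theorem 5.7 applies. For (iii), a proper minor-closed class omits a pattern by Lemma 5.8. Apply Theorem 5.5 and the second part of Theorem 4.3.

For (iv), take pairwise non-isomorphic cubic patterns $H_1,\dots,H_r$ with the same number of vertices, which is possible for every $r$. For $K\subseteq[r]$, let $\mathcal C_K$ consist of the graphs that have no $H_j$ with $j\notin K$ as a minor. This is a shape class, because subdividing an edge or attaching a leaf creates no new minor of minimum degree three.

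The graphs $H_j$ have equal numbers of vertices and of edges, so none is a minor of another. Thus $H_j\in\mathcal C_K$ iff $j\in K$. By Theorem 5.7, $\mathsf L(\mathcal C_K)\preceq\mathsf L(\mathcal C_{K'})$ iff $K\subseteq K'$. Every finite partial order embeds into a finite power set. ∎

**Example 5.10.** The pattern $K_{3,3}$ has treewidth three and is not planar, while planar patterns have unbounded treewidth. Planar derivations and derivations of treewidth three are therefore incomparable: each kind is non-elementarily shorter than the other on some sequence of theorems.

## 6 Concluding Remarks

The translation of [4] for path axioms rests on confining labeled derivations to polytrees. Corollary 5.9 limits any extension of that method to general path axioms. Already for confluence, confining derivations to a proper minor-closed class has non-elementary cost. By Remark 5.6, this remains so when the target calculus has cut and additional structural or propagation rules of the kinds described there.

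The results also refine the ordering of formalisms in [14]. For the logic of confluence, the step from trees to graphs divides into infinitely many steps, all of which preserve the set of theorems and each of which shortens some proofs non-elementarily. The intermediate calculi are not linearly ordered.

Several questions remain. The degree of the polynomial in Theorem 4.3 depends on $H$, and we have not determined the optimal height of the tower as a function of the size of the short proof. Our lower bound uses closure under edge contraction, so it does not cover sparse classes such as graphs of bounded degree. Finally, we have treated a single axiom. It would be interesting to characterize the sets of general path axioms for which the treewidth hierarchy is strict.
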